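\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,float}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\Rq}{\mathcal{R}_\delta}
\newcommand{\Rm}{\overline{\mathcal{R}}}

\title{The Minimax Regret of Contextual Bandits\\ with Predictable Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a realizable contextual bandit problem, a learner picks one of $K$ actions in each of $T$ rounds, and one of $N$ known functions gives the mean reward of every action in every context. The best upper and lower bounds on the regret have been a factor of order $\sqrt{\ln K}$ apart since 2012. We show that the smallest regret that can be guaranteed with probability $1-\delta$ is
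\[
(1+o(1))\sqrt{\frac{(K-1)T}{2}}\;\Bigl(\sqrt{\ln(N/K)}+\sqrt{\ln(1/\delta)}\Bigr),
\]
provided that this quantity is $o(T)$ and $N/K$ outgrows every power of $\ln(8K)$. The proof consists of a new algorithm and a new lower bound, both with explicit error terms. They agree up to absolute constants, for every horizon, as soon as $N/\delta\ge K\ln^2K$. We also find the leading constant for nonstochastic bandits with expert advice, and prove a conjecture of Chase, Ito and Mehalel about oblivious adversaries for $N\ge K\ln^2K$.
\end{abstract}

\section{Introduction}

A contextual bandit learner is shown a context, such as a user's profile or a patient's history. It selects one of $K$ actions and finds out the reward of that action alone. A common approach is to model the mean reward by a class $F$ of $N$ \emph{regressors} and to assume that one of them is correct. The learner's \emph{regret} is the mean reward it loses over $T$ rounds by not knowing which one.

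\citet{ADKLS} studied this problem for arbitrary finite classes. Their Regressor Elimination algorithm has regret $O(\sqrt{KT\ln(NT/\delta)})$ with probability $1-\delta$, and they proved that expected regret $\Omega(\sqrt{KT\ln N/\ln K})$ is unavoidable. The high-probability bound $O(\sqrt{KT\ln(N/\delta)})$ is attained by Exp4.P \citep{BLLRS} and by SquareCB \citep{FR}, and nearly attained with an offline regression oracle \citep{SX}. For expected regret, \citet{Kale} lowered the rate to $O(\sqrt{KT\ln(2N/K)})$. The information-theoretic method of \citet{RVR} gives the explicit bound $\sqrt{KT\ln(N)/2}$ on Bayesian regret, which can be transferred to the worst case by duality \citep[see][]{BGROS}.

Progress on lower bounds has concerned a harder problem, nonstochastic bandits with expert advice \citep{ACFS}. There \citet{SL} proved the bound $\Omega(\sqrt{KT\ln N/\ln K})$ and conjectured that it is tight. \citet{Ito} and \citet{CEEO} obtained $\Omega(\sqrt{KT\ln(N/K)})$ for learners that must commit to an expert before seeing the advice. \citet{CIM} removed this restriction, using an adversary that adapts the advice to the learner's past actions, and conjectured that an oblivious adversary suffices. These stronger bounds do not apply to i.i.d.\ contexts that are seen before acting. For that setting, to our knowledge, the lower bound of \citet{ADKLS} is still the best available. When $N=K^2$, for instance, the optimal regret was only known to lie between $\sqrt{KT}$ and $\sqrt{KT\ln K}$.

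What, then, is the optimal regret under realizability? We improve the bounds on both sides until they meet, leading constant included, at
\begin{equation}\label{eq:main}
\sqrt{\frac{(K-1)T}{2}}\;\Bigl(\sqrt{\ln(N/K)}+\sqrt{\ln(1/\delta)}\Bigr).
\end{equation}
The upper bound holds with probability $1-\delta$ for all $N\ge K$. It replaces the $\ln N$ of earlier high-probability bounds by $\ln(N/K)$. The lower bound has $\ln(N/(K\ln K))$ in place of $\ln(N/K)$, so it gains a factor of order $\sqrt{\ln K}$ over the earlier one whenever $N\ge K^{1+\Omega(1)}$. For long horizons the ratio of our two bounds tends to one, both when $K$ is fixed and $N\to\infty$, and when $K\to\infty$ with $N/K$ super-polylogarithmic in $K$. The optimal expected regret is given by \eqref{eq:main} without the term in $\delta$. It turns out to be the same for adversarial rewards, so in the worst case realizability does not improve even the constant.

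Our bounds do not match everywhere. If $N/(K\delta)$ is unbounded but at most $(\ln K)^{1+o(1)}$, they may differ by a factor $O(\sqrt{\ln\ln K})$.

Section~\ref{sec:setup} fixes the model. We describe the algorithm in Section~\ref{sec:algo}, bound its regret in Section~\ref{sec:upper}, and prove the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:opt} combines the two, Section~\ref{sec:adv} treats adversarial rewards, and Section~\ref{sec:conc} lists what remains open.

\section{Problem Setup}\label{sec:setup}

Let $\A=\{1,\dots,K\}$ and $2\le K\le N$. The learner is given a class $F$ of at most $N$ functions $f:\X\times\A\to[0,1]$. In round $t=1,\dots,T$, a context $x_t\in\X$ and a reward vector $r_t\in[0,1]^K$ are drawn from a distribution $D$, independently of the past. Having seen $x_t$, the learner chooses $a_t$ and is told $r_t(a_t)$.

\begin{assumption}[Realizability]\label{ass}
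Some $f^*\in F$ satisfies $\E[r(a)\mid x]=f^*(x,a)$ for every $x$ and $a$.
\end{assumption}

Let $\pi_f(x)$ maximize $f(x,\cdot)$, with ties broken by a fixed rule. We set
\[
\Delta_t=f^*(x_t,\pi_{f^*}(x_t))-f^*(x_t,a_t)\in[0,1],\qquad \regret_T=\sum_{t=1}^T\Delta_t .
\]
Define $\Rq=\Rq(K,N,T)$ as the infimum of all $R$ with the following property: for every $\X$ and $F$, some algorithm has $\Pr(\regret_T>R)\le\delta$ under every $D$ satisfying Assumption~\ref{ass}. Define $\Rm$ in the same way, with the requirement $\E[\regret_T]\le R$. Our algorithm does not need the distribution of the contexts, and our lower bounds hold even when it is known. Throughout,
\[
k=K-1,\qquad L=\ln\frac NK,\qquad L'=\ln\frac{N}{K\ln K},\qquad \ell=\ln\frac1\delta .
\]

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg}, Balanced Weights, follows the outline of Exp4 \citep{ACFS}. It turns weights on the regressors into a distribution over actions (Steps 1--2), estimates the advantage of each action over that distribution (Step 3), and updates the weights (Step 4).

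\begin{algorithm}[h]
\caption{Balanced Weights}\label{alg}
\textbf{Input:} regressors $F$, horizon $T$, confidence parameter $\delta$.\\[3pt]
\textbf{Notation:}
\[
b=\frac{k}{12\sqrt{1+L}},\quad \Lambda=1+\ln\Bigl(1+\frac Nb\Bigr),\quad
\eta=\sqrt{\frac{8\Lambda}{kT}},\quad \beta=\sqrt{\frac{8\ln(3/\delta)}{kT}},\quad \xi=\eta+\beta .
\]
For $g<1/\beta$, let $m(g)=(1-\beta g)^{-\eta/\beta}$ and $\psi(g)=(m(g)-1)/\eta-g$.\\
Let $d(0)=1/2$. For $s>0$, let $d(s)$ be the number $d\in(0,1)$ with $s(1-d)<1/\beta$ and
\begin{equation}\label{eq:balance}
\psi(-sd)=\psi\bigl(s(1-d)\bigr).
\end{equation}
\textbf{Algorithm:} Set $w_1(f)=1$ for all $f\in F$. For $t=1,\dots,T$:
\begin{enumerate}
\item Find $\nu_t>\max_f w_t(f)$ such that the numbers $P_t(f)=\dfrac{w_t(f)}{b\,(\nu_t-w_t(f))}$ sum to one.
\item Given $x_t$, let $q_t(a)=\sum_{f:\,\pi_f(x_t)=a}P_t(f)$ and play $a_t\sim q_t$.
\item For each $a$ with $q_t(a)>0$, let $d_t(a)=d\bigl(1/q_t(a)-1\bigr)$ and
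\[
g_t(a)=\Bigl(\frac{\one\{a_t=a\}}{q_t(a)}-1\Bigr)\bigl(r_t(a_t)-d_t(a)\bigr).
\]
\item Set $w_{t+1}(f)=w_t(f)\,m\bigl(g_t(\pi_f(x_t))\bigr)$.
\end{enumerate}
\end{algorithm}

Step 1 is an implicit normalization in the sense of \citet{AB}. The number $\nu_t$ exists and is unique because the sum decreases continuously from $\infty$ to $0$. \citet{Kale} obtained $\ln(N/K)$ from a polynomial normalization, at the cost of a constant factor. We use the one associated with the Bose--Einstein entropy. It agrees with ordinary exponential weights on regressors of probability well below $1/b$, and it preserves their constant.

Step 3 subtracts a baseline $d_t(a)$ from the reward. The baseline $1/2$ has the best worst-case variance, but it makes the update unstable for rarely played actions. Equation~\eqref{eq:balance} raises the baseline just enough to make the rewards $0$ and $1$ equally costly, and no forced exploration is then needed. Lemma~\ref{lem:balance} in Appendix~\ref{app:balance} shows that the equation has a unique solution, and that the cost never exceeds the second-order cost of the baseline $1/2$.

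Several ingredients have precedents. \citet{ZL} use probability-dependent baselines to improve constants for multi-armed bandits. \citet{CEEO} subtract the observed outcome from all estimates, which turns $K$ into $K-1$. Step 4 is an exponential update with the transformed estimate $-\beta^{-1}\ln(1-\beta g)$, which \citet{AB} use for high-probability bounds.

\section{Regret Analysis}\label{sec:upper}

We now show that the regret of Balanced Weights is at most \eqref{eq:main}, up to lower-order terms. Let $\E_t$ denote expectation given the first $t-1$ rounds and $x_t$. Sums over $a$ range over actions with $q_t(a)>0$. Put
\[
m_t(a)=m(g_t(a)),\qquad Z_t=\frac1\eta\sum_a q_t(a)\bigl(m_t(a)-1\bigr).
\]

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$ and $U=\sqrt{kT/2}\,\bigl(\sqrt L+\sqrt\ell+6\bigr)$, and suppose that $U\le T/32$. Under Assumption~\ref{ass}, with probability at least $1-\delta$, Balanced Weights satisfies
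\[
\regret_T\le U\Bigl(1+36\sqrt{U/(kT)}\Bigr).
\]
The same quantity bounds $\E[\regret_T]$.
\end{theorem}

If $U>T/32$, every algorithm has regret at most $T<32U$. Hence $\Rq=O(\sqrt{KT\ln(eN/(K\delta))})$ for all values of the parameters.

\begin{proof}
Let $\ell_3=\ln(3/\delta)$ and $B=\xi kT/4=\sqrt{kT/2}\,(\sqrt\Lambda+\sqrt{\ell_3})$. The parameters satisfy
\begin{equation}\label{eq:params}
\frac\Lambda\eta+\frac{\ell_3}\beta=\frac B2,\qquad \ell_3\le\frac{\xi B}2,\qquad
3b\eta T=\sqrt{\frac{kT}2}\sqrt{\frac{\Lambda}{1+L}} .
\end{equation}
Since $1+N/b\le25\sqrt{1+L}\,e^L$, we have $\Lambda\le L+4.22+\min\{L,\sqrt L\}$. So $\sqrt\Lambda$ is at most $\sqrt L+2.1$ and also at most $2.1\sqrt{1+L}$. Together with $\sqrt{\ell_3}\le\sqrt\ell+1.1$, this gives
\begin{equation}\label{eq:BU}
B+3b\eta T\le U .
\end{equation}
In particular $\xi\le4U/(kT)\le1/8$ and $b\eta\le1/4$. These are the only two conditions used in Lemmas~\ref{lem:true}--\ref{lem:potential} below. Step 4 is well defined, since $g_t(a_t)<1/\beta$ by the choice of baseline and $|g_t(a)|\le1$ for $a\ne a_t$.

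Each of the next three inequalities fails with probability at most $\delta/3$. First, Lemma~\ref{lem:true}, Markov's inequality and Lemma~\ref{lem:potential} give
\[
\sum_t\E_t\Delta_t\le\frac{\ln w_{T+1}(f^*)}\eta+\frac{\ell_3}\beta\le\frac B2+3b\eta T+\sum_tZ_t .
\]
Second, Lemma~\ref{lem:round} and Lemma~\ref{lem:freedman} with $\lambda=\sqrt\xi/6$ give
\[
\sum_tZ_t\le\frac B2(1+12\xi)+36\lambda B+\frac{\ell_3}{\lambda}\le\frac B2+12\sqrt\xi\,B .
\]
Third, since $\Delta_t^2\le\Delta_t$, Lemma~\ref{lem:freedman} with $\lambda=\sqrt\xi$ gives
\[
\regret_T\le(1+\sqrt\xi)\sum_t\E_t\Delta_t+\tfrac12\sqrt\xi\,B .
\]
When all three hold, \eqref{eq:BU} yields
\[
\regret_T\le U\Bigl((1+\sqrt\xi)(1+12\sqrt\xi)+\tfrac12\sqrt\xi\Bigr)\le U(1+18\sqrt\xi),
\]
and the first claim follows from $\xi\le4U/(kT)$.

For the expectation, Lemma~\ref{lem:true} and Jensen's inequality give $\E[\regret_T]\le\E[\ln w_{T+1}(f^*)]/\eta$. By the other two lemmas, this is at most $\Lambda/\eta+3b\eta T+\frac B2(1+12\xi)\le U(1+6\xi)$.
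\end{proof}

The first lemma says that the true regressor gains weight whenever the learner incurs regret.

\begin{lemma}\label{lem:true}
$\displaystyle \E\exp\Bigl(\beta\sum_t\E_t\Delta_t-\frac\beta\eta\ln w_{T+1}(f^*)\Bigr)\le1$.
\end{lemma}

\begin{proof}
Let $a^*=\pi_{f^*}(x_t)$, so that $q_t(a^*)\ge P_t(f^*)>0$. The baseline cancels in expectation:
\[
\E_tg_t(a^*)=\bigl(\E_tr_t(a^*)-d_t(a^*)\bigr)-\bigl(\E_tr_t(a_t)-d_t(a^*)\bigr)=\E_t\Delta_t .
\]
Therefore $\E_t[m_t(a^*)^{-\beta/\eta}]=1-\beta\E_t\Delta_t\le e^{-\beta\E_t\Delta_t}$. The running product of the factors $e^{\beta\E_t\Delta_t}m_t(a^*)^{-\beta/\eta}$ is thus a supermartingale. Its final value is the random variable in the statement.
\end{proof}

\begin{lemma}\label{lem:round}
If $\xi\le1/8$, then in every round:
\begin{enumerate}
\item $q_t(a)|m_t(a)-1|\le2\eta$ for all $a$, \ $\sum_aq_t(a)^2(m_t(a)-1)^2\le3\eta^2$, \ and $|Z_t|\le3$.
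\item $\E_tZ_t\le\frac18\xi k(1+12\xi)$ \ and \ $\E_tZ_t^2\le9\xi k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi(0)=\psi'(0)=0$ and $\psi''(g)=\xi(1-\beta g)^{-(\xi+\beta)/\beta}>0$, so $\psi\ge0$. For $|g|\le1$,
\[
\psi''(g)\le\xi e^{(\xi+\beta)/(1-\beta)}\le\xi e^{16\xi/7}\le\xi(1+3\xi).
\]
Fix an action $a$ and write $q=q_t(a)$, $s=1/q-1$ and $d=d(s)$. By Lemma~\ref{lem:balance}, $0\le d-\frac12\le\xi s$.

Suppose that $a_t=a$. Then $g_t(a)$ lies in the interval $[-sd,s(1-d)]$, which contains $0$. The function $m(g)=1+\eta(g+\psi(g))$ is increasing, and by \eqref{eq:balance} it rises by exactly $\eta s$ across this interval. With Lemma~\ref{lem:balance}, this gives
\begin{equation}\label{eq:played}
q\,|m_t(a)-1|\le\eta(1-q),\qquad \psi(g_t(a))\le\xi s^2/8 .
\end{equation}
Suppose instead that $a_t\ne a$. Then $|g_t(a)|\le d\le1$, so $\psi(g_t(a))\le\frac\xi2(1+3\xi)d^2\le\xi$. Also $(1+3\xi)d^2\le\frac14+\frac32\xi s+3\xi\le\frac14+3\xi/q$. Hence
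\begin{equation}\label{eq:unplayed}
|m_t(a)-1|\le\tfrac98\eta,\qquad \psi(g_t(a))\le\frac\xi8+\frac{3\xi^2}{2q}.
\end{equation}
Part 1 follows from the left-hand inequalities of \eqref{eq:played} and \eqref{eq:unplayed}.

For part 2, let $\bar d=\sum_aq_t(a)d_t(a)$ and $V=\sum_aq_t(a)\psi(g_t(a))\ge0$. Since $\sum_aq_t(a)g_t(a)=\bar d-d_t(a_t)$,
\[
Z_t=\bigl(\bar d-d_t(a_t)\bigr)+V ,
\]
and the first term has mean zero. By the right-hand inequalities, action $a$ contributes to $\E_tV$ at most
\[
q^2\,\frac{\xi s^2}8+q(1-q)\Bigl(\frac\xi8+\frac{3\xi^2}{2q}\Bigr)=\frac\xi8(1-q)(1+12\xi).
\]
As $\sum_a(1-q_t(a))\le k$, the bound on $\E_tZ_t$ follows, and so does $\E_tV\le\xi k$. All baselines are at least $\frac12$, so
\[
\E_t|\bar d-d_t(a_t)|\le2\bigl(\bar d-\tfrac12\bigr)\le2\xi\sum_a(1-q_t(a))\le2\xi k .
\]
Thus $\E_tZ_t^2\le3\,\E_t|Z_t|\le9\xi k$.
\end{proof}

It remains to show that no weight grows too large. This is where $N/b$ takes the place of $N$.

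\begin{lemma}\label{lem:potential}
If $\xi\le1/8$ and $b\eta\le1/4$, then $\ln w_{T+1}(f)\le\Lambda+\eta\sum_tZ_t+3b\eta^2T$ for every $f\in F$.
\end{lemma}

\begin{proof}
Define
\[
\Phi_t=\min_{\nu>\max_fw_t(f)}\Bigl\{\ln\nu-\frac1b\sum_f\ln\Bigl(1-\frac{w_t(f)}\nu\Bigr)\Bigr\}.
\]
The derivative of the objective with respect to $\ln\nu$ is $1-\sum_fw_t(f)/(b(\nu-w_t(f)))$. It is increasing and vanishes at $\nu_t$, which is therefore the minimizer. Clearly $\ln w_{T+1}(f)\le\Phi_{T+1}$. Taking $\nu=1+N/b$ shows that
\[
\Phi_1\le\ln(1+N/b)+(N/b)\ln(1+b/N)\le\Lambda .
\]
Now let $z_f=bP_t(f)\bigl(m_t(\pi_f(x_t))-1\bigr)$. Since $P_t(f)\le q_t(\pi_f(x_t))$, Lemma~\ref{lem:round} gives $|z_f|\le2b\eta\le\frac12$. Moreover,
\[
\nu_t-w_{t+1}(f)=(\nu_t-w_t(f))(1-z_f)>0 ,
\]
so $\nu_t$ is admissible in the definition of $\Phi_{t+1}$. Using $-\ln(1-z)\le z+z^2$ for $|z|\le\frac12$, and then $\sum_{f:\pi_f(x_t)=a}P_t(f)^2\le q_t(a)^2$, we obtain
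\[
\Phi_{t+1}-\Phi_t\le\frac1b\sum_f(z_f+z_f^2)\le\eta Z_t+b\sum_aq_t(a)^2(m_t(a)-1)^2\le\eta Z_t+3b\eta^2 .
\]
Summing over $t$ completes the proof.
\end{proof}

\section{Lower bound}\label{sec:lower}

The construction of \citet{ADKLS} consists of about $\ln N/\ln K$ separate $K$-armed bandits. Each uses $\ln K$ of the available $\ln N$ nats, yet contributes no logarithm to the regret. We let every regressor favor a fresh random action in every round. Random advice of this kind gives the sharp lower bound under full information \citep{CFHHSW}, and \citet{Kale} used it for bandits with limited advice. With all advice visible, his analysis gives at most order $\sqrt{KT}$.

Our analysis views the regressors as codewords of a random code. No action sequence, even one chosen in hindsight, agrees noticeably more often than chance with many more than $K\ln K$ of them. A learner with small regret is therefore a list decoder \citep{Elias}. We bound its reliability by passing through an intermediate reward distribution, as in the sphere-packing bound \citep{SGB}.

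\begin{theorem}\label{thm:lower}
Let $1\le J\le L'$ and $0<\delta\le1/4$. Then
\begin{align}
\Rq&\ge\sqrt{\frac{kT}2}\,\bigl(\sqrt J+\sqrt\ell\bigr)\Bigl(1-\frac5{\sqrt J}-6\bigl(\sqrt J+\sqrt\ell\bigr)\sqrt{\frac KT}\Bigr),\label{eq:lowq}\\
\Rm&\ge\sqrt{\frac{kTJ}2}\,\Bigl(1-\frac{5+\sqrt{\ln J}}{\sqrt J}-6\sqrt{\frac{KJ}T}\Bigr).\label{eq:lowm}
\end{align}
\end{theorem}

\begin{proof}
Let $\X=\A^N$, with contexts drawn uniformly. Write $\sigma(z)=1/(1+e^{-z})$. For $\theta\ge0$, let $F^\theta$ consist of the regressors
\[
f_i^\theta(x,a)=\sigma\Bigl(\theta\bigl(\one\{x(i)=a\}-1/K\bigr)\Bigr),\qquad i=1,\dots,N .
\]
An index $I$ is drawn uniformly at the start, and rewards are Bernoulli with means given by $f_I^\theta$. For each of the two claims we will choose a value $\theta^*$ that depends only on the parameters of the theorem. Fix any algorithm for the class $F^{\theta^*}$. Let $\Pr_\theta$ be the joint law of $I$ and the observed history when this same algorithm faces rewards with parameter $\theta$. Call round $t$ a \emph{hit} if $a_t=x_t(I)$, and let $M$ be the number of hits. Write $\varphi(p)=\sqrt{\ln(1/p)}$, with $\varphi(0)=\infty$.

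Set $u=\sqrt J+\sqrt\ell$ when proving \eqref{eq:lowq} and $u=\sqrt J$ when proving \eqref{eq:lowm}, and let $\kappa=u\sqrt{K/T}$. We may assume that $J>25$ and $\kappa<1/6$, since the claim is otherwise vacuous. Define
\[
\gamma=\max\Bigl\{\frac1{\sqrt J},\sqrt{\frac{6KJ}T}\Bigr\}<\frac12,\qquad n=\frac{(1+\gamma)T}K,\qquad H=\{M\ge n\}.
\]

We first bound the probability of $H$. Since $\gamma^2T/(6K)\ge J$, $\gamma^{-2}\le J$ and $K\ln K/N\le e^{-J}$, Lemma~\ref{lem:list} below gives $\Pr_0(H)\le(6J+1)e^{-J}$. As $\ln(6J+1)\le2\sqrt J-1$ for $J\ge25$,
\begin{equation}\label{eq:null}
\varphi(\Pr_0(H))\ge\sqrt J-1 .
\end{equation}
Next, $\gamma T/K\ge1$, so $\lceil n\rceil\le(1+2\gamma)T/K$ and $\lceil n\rceil(1-2/K)+T/K^2\le(1+2\gamma)kT/K^2$. Hence Lemma~\ref{lem:change} below applies with
\[
h=\frac{1+\gamma}K\sqrt{\frac{kT}8}.
\]
It says that $\varphi(\Pr_\theta(H))$ and $\varphi(\Pr_\theta(H^c))$ change by at most $h$ per unit change in $\theta$.

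We now bound the regret on $H^c$ when $\theta^*=v/h$ for some $0<v\le u$. For $z\ge0$,
\[
\sigma(z)-\tfrac12=\tfrac12-\sigma(-z)=\tfrac12\tanh(z/2)\ge\tfrac z4\bigl(1-z^2/12\bigr).
\]
So every round that is not a hit has
\begin{equation}\label{eq:gap}
\Delta_t\ge\frac{\theta^*}4\Bigl(1-\frac{(\theta^*)^2}{12}\Bigr).
\end{equation}
Here $(\theta^*)^2/12\le\frac43\kappa^2\le\kappa$. On $H^c$ there are more than $T-n\ge(1-\gamma)kT/K$ such rounds. Using $\gamma\le J^{-1/2}+\sqrt6\,\kappa$, we conclude that on $H^c$,
\begin{equation}\label{eq:onHc}
\regret_T\ge v\sqrt{\frac{kT}2}\cdot\frac{1-\gamma}{1+\gamma}(1-\kappa)\ge v\sqrt{\frac{kT}2}\Bigl(1-\frac2{\sqrt J}-6\kappa\Bigr).
\end{equation}

To prove \eqref{eq:lowq}, take $v=u-3\ge u(1-3/\sqrt J)$, and consider the intermediate value $\theta_0=(\sqrt J-2)/h$. By \eqref{eq:null} and Lemma~\ref{lem:change}, $\varphi(\Pr_{\theta_0}(H))\ge1$. Thus $\Pr_{\theta_0}(H^c)\ge1-1/e>1/e$, that is, $\varphi(\Pr_{\theta_0}(H^c))<1$. Since $h(\theta^*-\theta_0)=\sqrt\ell-1>0$, the lemma applied to $H^c$ gives $\varphi(\Pr_{\theta^*}(H^c))<\sqrt\ell$. This means $\Pr_{\theta^*}(H^c)>\delta$. The same inequality then holds conditionally on some value of $I$, and \eqref{eq:onHc} gives the claim.

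To prove \eqref{eq:lowm}, take $v=\sqrt J-1-\sqrt{\ln J}>0$. By \eqref{eq:null} and Lemma~\ref{lem:change}, $\varphi(\Pr_{\theta^*}(H))\ge\sqrt{\ln J}$, so $\Pr_{\theta^*}(H^c)\ge1-1/J$. Multiplying \eqref{eq:onHc} by this probability shows that the expected regret is at least the right side of \eqref{eq:lowm} on average over $I$, and hence for some value of $I$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\gamma\in(0,1]$ and $\lambda=\gamma^2T/(6K)$. Then
\[
\Pr_0\bigl(M\ge(1+\gamma)T/K\bigr)\le\frac{6K\ln K}{\gamma^2N}+\frac{e^{-\lambda}}\lambda .
\]
\end{lemma}

\begin{proof}
For a sequence $\mathbf a\in\A^T$, let $Y(\mathbf a)$ count the indices $i$ such that $(x_1(i),\dots,x_T(i))$ agrees with $\mathbf a$ in at least $(1+\gamma)T/K$ places. Let $Y^*=\max_{\mathbf a}Y(\mathbf a)$. Under $\Pr_0$ all rewards are fair coins, so $I$ is independent of the contexts and actions. The probability in question is therefore at most $\E Y^*/N$.

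For fixed $\mathbf a$, the variable $Y(\mathbf a)$ is binomial with $N$ trials. By the Chernoff bound, its success probability is at most $e^{-\gamma^2T/(3K)}=e^{-2\lambda}$. Jensen's inequality gives
\[
e^{\lambda\E Y^*}\le\sum_{\mathbf a}\E e^{\lambda Y(\mathbf a)}\le K^T(1+e^{-\lambda})^N .
\]
Hence $\E Y^*\le(T\ln K+Ne^{-\lambda})/\lambda$, as required.
\end{proof}

The next lemma holds for any distribution of the contexts and of the independent index $I$. Its proof applies, up to a stopping time, two estimates on R\'enyi divergences that are familiar from differential privacy \citep{BS,CR}.

\begin{lemma}\label{lem:change}
Let $n,h>0$ satisfy $8h^2\ge\lceil n\rceil(1-2/K)+T/K^2$, and let $G$ be the event $\{M\ge n\}$ or its complement. For all $\theta,\theta'\ge0$,
\[
\varphi(\Pr_{\theta'}(G))\le\varphi(\Pr_\theta(G))+h|\theta-\theta'| .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=h|\theta-\theta'|$ and $y=\varphi(\Pr_{\theta'}(G))$. The two laws have the same null events, so we may assume $0<\epsilon<y<\infty$. Let $\tau$ be the round of the $\lceil n\rceil$-th hit, or $T$ if there is none. Then $G$ is determined by $I$ and the first $\tau$ rounds. Put $z_t=\one\{a_t=x_t(I)\}-1/K$. Since $z_t^2=(1-2/K)\one\{a_t=x_t(I)\}+1/K^2$, we always have $\sum_{t\le\tau}z_t^2\le8h^2$.

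The likelihood ratio of $\Pr_\theta$ to $\Pr_{\theta'}$ up to time $\tau$ is $Q=\prod_{t\le\tau}Q_t$. Here $Q_t$ is the ratio of the probabilities of $r_t(a_t)$ under Bernoulli laws with means $\sigma(\theta z_t)$ and $\sigma(\theta'z_t)$. The two possible values of $\ln Q_t$ differ by $\omega_t=|\theta-\theta'||z_t|$.

Condition on $I$, the earlier rounds, $x_t$ and $a_t$, and let $c(\alpha)=\ln\E_{\theta'}Q_t^\alpha$. Then $c(0)=c(1)=0$. Also $c''\le\omega_t^2/4$, because $c''(\alpha)$ is the variance of $\ln Q_t$ under a tilted law. So $c(\alpha)-\alpha(\alpha-1)\omega_t^2/8$ is concave and vanishes at $0$ and $1$. It is therefore nonpositive for $\alpha\ge1$.

For $\alpha\ge1$, the running product of the factors $Q_t^\alpha e^{-\alpha(\alpha-1)\omega_t^2/8}$ is thus a supermartingale under $\Pr_{\theta'}$. Stopping it at $\tau$ gives $\E_{\theta'}Q^\alpha\le e^{\alpha(\alpha-1)\epsilon^2}$. By H\"older's inequality,
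\[
\Pr_\theta(G)=\E_{\theta'}[Q\one_G]\le\exp\bigl((\alpha-1)\epsilon^2-(1-1/\alpha)y^2\bigr).
\]
For $\alpha=y/\epsilon$ the right side equals $e^{-(y-\epsilon)^2}$.
\end{proof}

\section{Analysis of optimality}\label{sec:opt}

We can now compare the two sides. Let $L'_+=\max\{L',0\}$, and let $\asymp$ denote equality up to absolute constants.

\begin{theorem}\label{thm:opt}
Let $2\le K\le N$, $T\ge1$ and $0<\delta\le1/4$.
\begin{enumerate}
\item Along any sequence of parameters with $L/\ln\ln(8K)\to\infty$,
\begin{align*}
\Rq&=(1+o(1))\sqrt{kT/2}\,\bigl(\sqrt L+\sqrt\ell\bigr)&&\text{if }\ T/(K(L+\ell))\to\infty,\\
\Rm&=(1+o(1))\sqrt{kTL/2}&&\text{if }\ T/(KL)\to\infty .
\end{align*}
\item There are absolute constants $c,C>0$ such that, for all values of the parameters,
\[
c\min\Bigl\{T,\sqrt{KT(L'_++\ell)}\Bigr\}\le\Rq\le C\min\Bigl\{T,\sqrt{KT(L+\ell)}\Bigr\}.
\]
The same bounds hold for $\Rm$ with $\ell$ replaced by $1$.
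\item If $N/\delta\ge K\ln^2K$, then $\Rq\asymp\min\{T,\sqrt{KT\ln(N/(K\delta))}\}$.\\
If $N\ge K\ln^2K$, then $\Rm\asymp\min\{T,\sqrt{KT\ln(eN/K)}\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In part 1 we have $L\to\infty$ and $L'/L\to1$. Apply Theorem~\ref{thm:lower} with $J=L'$, and apply Theorem~\ref{thm:upper}, taking $\delta=1/4$ there for the statement about $\Rm$. We have $U/T\to0$, and every relative error tends to zero.

The upper bounds in part 2 follow from Theorem~\ref{thm:upper} and $\regret_T\le T$. For the lower bound, Lemma~\ref{lem:single} below supplies the term in $\ell$. It remains to show that $\Rq=\Omega(\min\{T,\sqrt{KTL'_+}\})$. Let $J=\min\{L',T/(2500K)\}$. If $J\ge400$, the last factor in \eqref{eq:lowq} at confidence parameter $1/4$ is at least $1-\frac14-\frac{12}{50}>\frac12$. Then $\Rq\ge\mathcal R_{1/4}\ge\frac14\sqrt{KTJ}$, which suffices. If $J<400$, then $L'<400$ or $T<10^6K$. In either case $\min\{T,\sqrt{KTL'_+}\}\le1000\min\{T,\sqrt{KT}\}$, and Lemma~\ref{lem:single} suffices. Markov's inequality gives $\Rm\ge\mathcal R_{1/4}/4$, which proves the lower bound for $\Rm$.

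For part 3, the condition $N/\delta\ge K\ln^2K$ says that $L+\ell\ge2\ln\ln K$. Hence $L'+\ell\ge(L+\ell)/2$. Similarly, $N\ge K\ln^2K$ implies $L'\ge L/2$.
\end{proof}

The last step also works with $(\ln K)^{1+\varepsilon}$ in place of $\ln^2K$, with constants depending on $\varepsilon>0$. The remaining lemma is the known rate for $K$-armed bandits \citep[cf.][]{GL}. We prove it here for our notion of regret and for all horizons.

\begin{lemma}\label{lem:single}
For $\delta\le1/4$, we have $\Rq\ge\frac1{200}\min\{T,\sqrt{KT\ell}\}$.
\end{lemma}

\begin{proof}
In the construction of Section~\ref{sec:lower}, use a single context with $x(i)=i$ for $i\le K$, and draw $I$ uniformly from $\{1,\dots,K\}$. Let $n=3T/(2K)$ and $G=\{M<n\}$. Under $\Pr_0$ the mean of $M$ is $T/K$, so $\Pr_0(G)\ge1/3$. Lemma~\ref{lem:change} applies with $h=\max\{1,\sqrt{T/K}\}$. For $\theta^*=\min\{1,\sqrt\ell/(10h)\}$ it gives
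\[
\varphi(\Pr_{\theta^*}(G))\le\sqrt{\ln3}+\sqrt\ell/10<\sqrt\ell ,
\]
because $\ell\ge\ln4$. So $\Pr_{\theta^*}(G)>\delta$. On $G$, at least $T/4$ rounds are not hits. By \eqref{eq:gap}, the regret is then at least $\theta^*T/20\ge\frac1{200}\min\{T,\sqrt{KT\ell}\}$.
\end{proof}

\section{Removing the stochastic assumptions}\label{sec:adv}

Balanced Weights uses a regressor $f$ only through the action $\pi_f(x_t)$. It can therefore be run for nonstochastic bandits with expert advice, where each of $N$ experts recommends one action per round. Let $\Rm_{\mathrm{obl}}$ be the minimax expected regret, relative to the best expert in hindsight, when an oblivious adversary fixes all advice and rewards in advance.

\begin{theorem}\label{thm:adv}
Every statement about $\Rm$ in Theorem~\ref{thm:opt} also holds for $\Rm_{\mathrm{obl}}$.
\end{theorem}

\begin{proof}
For the upper bounds, let $f^*$ be the best expert for the fixed sequence, and redefine $\Delta_t=r_t(\pi_{f^*}(x_t))-r_t(a_t)$. The proofs of Lemmas~\ref{lem:true}--\ref{lem:potential} go through unchanged, since none of them uses the sign of $\Delta_t$ or the distribution of the contexts. The bound on the expectation in Theorem~\ref{thm:upper} uses only these lemmas.

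For the lower bounds, the index $I$, the contexts and the reward vectors in our constructions can all be drawn before play begins. Let expert $i$ recommend $x_t(i)$. The expected difference between the total rewards of expert $I$ and of the learner equals $\E[\regret_T]$. So for some fixed outcome of these draws, the learner's expected regret relative to the best expert is at least as large.
\end{proof}

In particular, for $N\ge K\ln^2K$ and $T\ge K\ln(N/K)$, an oblivious adversary can force regret $\Omega(\sqrt{KT\ln(N/K)})$. This proves, in that range, the conjecture of \citet{CIM} that adaptivity is unnecessary. They also proposed a specific instance, which we do not analyze.

\section{Conclusion}\label{sec:conc}

Once the number of regressors exceeds the number of actions by more than polylogarithmic factors, \eqref{eq:main} gives the optimal regret over long horizons, including its constant and its dependence on the confidence level. In expectation, the worst realizable i.i.d.\ problem is asymptotically as hard as the worst obliviously chosen one.

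We have not determined the rate when $N/(K\delta)$ is unbounded but at most $(\ln K)^{1+o(1)}$. The $\ln K$ inside our lower bound comes from the union bound in Lemma~\ref{lem:list}, and reflects the learner's freedom to choose among $K$ actions after seeing the context. We do not know whether an algorithm can always exploit this freedom when contexts are i.i.d.

A second question is computational. Balanced Weights stores a weight for every regressor. It would be useful to attain \eqref{eq:main} with access to $F$ only through a regression oracle.

\appendix

\section{Feasibility of the Baseline}\label{app:balance}

\begin{lemma}\label{lem:balance}
For every $s>0$, exactly one $d\in(0,1)$ satisfies $s(1-d)<1/\beta$ and \eqref{eq:balance}. For every $s\ge0$, the number $d=d(s)$ satisfies
\[
\psi\le\xi s^2/8\ \text{ on }[-sd,\,s(1-d)],\qquad 0\le d-\tfrac12\le\xi s .
\]
\end{lemma}

\begin{proof}
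The case $s=0$ is immediate. The function $\psi$ is strictly convex on $(-\infty,1/\beta)$, has minimum $\psi(0)=0$, and tends to infinity at both ends. For $c>0$, let $g_-(c)<0<g_+(c)$ be the two solutions of $\psi(g)=c$. Their distance $S(c)=g_+(c)-g_-(c)$ increases continuously and strictly from $0$ to $\infty$. So $S(c)=s$ for exactly one $c$, and $d=-g_-(c)/s$ is the unique solution of \eqref{eq:balance}.

To bound $c$, let $\rho=\xi/\beta>1$ and substitute $1-\beta g=e^{-2y}$, so that $y$ and $g$ have the same sign. Then $\psi'(g)=e^{2\rho y}-1$ and $\xi g=\rho(1-e^{-2y})$. For $g\ne0$,
\[
\frac1{\psi'(g)}-\frac1{\xi g}=\frac{\rho\coth(\rho y)-\coth y}{2\rho}-\frac{\rho+1}{2\rho}.
\]
The first fraction on the right is odd in $y$. It is positive for $y>0$, because $y\coth y$ is increasing there. Subtracting this identity at $g_-$ from the identity at $g_+$ gives
\[
S'(c)=\frac1{\psi'(g_+)}-\frac1{\psi'(g_-)}\ge\frac1\xi\Bigl(\frac1{g_+}+\frac1{|g_-|}\Bigr)\ge\frac4{\xi S(c)} .
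\]
Thus $(S^2)'\ge8/\xi$, and integrating from $0$ yields $c\le\xi s^2/8$. By convexity, $\psi\le c$ on $[g_-,g_+]$.

For $g\ge0$ we have $\psi''(g)\ge\xi$. Hence $\xi s^2(1-d)^2/2\le c\le\xi s^2/8$, so $d\ge\frac12$. For $-s\le g\le0$ we have $\psi''(g)\ge\xi e^{-(\xi+\beta)s}\ge\xi e^{-2\xi s}$. Hence $\xi e^{-2\xi s}s^2d^2/2\le\xi s^2/8$, so $d\le\frac12e^{\xi s}$. If $\xi s\le1$, this is at most $\frac12+\xi s$. Otherwise the claim follows from $d<1$.
\end{proof}

\section{A Freedman-style Inequality}

The following is standard; see \citet{BLLRS} for a close variant.

\begin{lemma}\label{lem:freedman}
Let $\lambda>0$, and let $X_t$ be determined by the first $t$ rounds, with $\lambda|X_t|\le1$. With probability at least $1-\delta$,
\[
\sum_{t=1}^TX_t\le\sum_{t=1}^T\E_tX_t+\lambda\sum_{t=1}^T\E_tX_t^2+\frac{\ln(1/\delta)}\lambda .
\]
\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_te^{\lambda X_t}\le\exp(\lambda\E_tX_t+\lambda^2\E_tX_t^2)$. So the exponential of $\sum_t(\lambda X_t-\lambda\E_tX_t-\lambda^2\E_tX_t^2)$ has mean at most one, and Markov's inequality applies.
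\end{proof}

\end{document}
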